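\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{observation}[equation]{Observation}
\newtheorem{definition}[equation]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\partint}{\mathcal{C}_{\mathrm{PartInt}}(q)}
\newcommand{\iid}{\mathcal{P}_{\mathrm{iid}}}

\title{A $q/\ln q$ Lower Bound for Matroid Intersection Prophet Inequalities,
Tight for Partition Matroids with Moderate Excess}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study prophet inequalities for the intersection of $q$ partition matroids,
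with elements arriving in a fixed adversarial order. The best published lower
bounds on the ratio between the prophet and the gambler are
$q/(4\ln(1+(e-1)q))$ for general distributions and $qe^{-O(\sqrt{\ln q})}$ for
i.i.d.\ values~\cite{FPT26}. We prove a lower bound of
$q/(\ln q-\ln\ln q+\ln\ln\ln q+O(1))$, using values that are i.i.d.\ but not
Bernoulli. For general distributions this gains a factor of $4$ and leaves the
order of growth unchanged.

We also show that the leading constant is now optimal on a large class of
instances. The \emph{excess} of an instance is the expected total value of all
its elements divided by the prophet's expected reward. For $q$ partition
matroids and excess $\exp(o(\sqrt q/\ln q))$, we give an algorithm with ratio
$(1+o(1))q/\ln q$. A non-i.i.d.\ version of our construction matches this ratio
as soon as the permitted excess tends to infinity.
\end{abstract}

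\section{Introduction}

A gambler is shown independent nonnegative values $X_1,\dots,X_n$ in a fixed
order. She knows their distributions, and she must keep or discard each element
before she sees the next one. The elements she keeps must form a set in a given
downward-closed family $\mathcal I$, and she earns the sum of their values. Her
benchmark is a prophet, who sees every value first and takes the best set in
$\mathcal I$. For a class $\mathcal C$ of constraints, $\alpha(\mathcal C)$ is
the worst ratio of the prophet's expected reward to that of an optimal gambler.

The value of $\alpha$ is $2$ for one matroid~\cite{KW12}. It is not known for
intersections of $q$ matroids, or even for the class $\partint$ of intersections
of $q$ partition matroids. Saxena, Velusamy and Weinberg~\cite{SVW23} proved
that $\alpha(\partint)\ge q^{1/2+\Omega(1/\log\log q)}$. Fotakis, Platanos and
Tolias~\cite{FPT26} raised this to $q/(4\ln(1+(e-1)q))$, using distributions
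that differ from element to element. In the other direction,
$\alpha(\partint)\le q+1$~\cite{CCFPW22}. Our first result improves the lower
bound, and it uses one distribution for all elements.

\begin{theorem}\label{thm:lower}
As $q\to\infty$,
\[
\alpha(\partint)\;\ge\;\alpha(\partint,\iid)\;\ge\;
\frac{q}{\ln q-\ln\ln q+\ln\ln\ln q+O(1)},
\]
where $\iid$ is the class of i.i.d.\ distributions. In particular, both ratios
exceed $q/\ln q$ for all large $q$.
\end{theorem}

Our second result is a matching algorithm, under one hypothesis. Write $\OPT$
for the prophet's expected reward, and call $\Lambda=\sum_e\E[X_e]/\OPT$ the
\emph{excess} of the instance.

\begin{theorem}\label{thm:upper}
For every $\varepsilon>0$ there are $c_0>0$ and $q_0$ such that the following
holds for $q\ge q_0$. Every instance with constraints in $\partint$ and excess
at most $\exp(c_0\sqrt q/\ln q)$ has ratio at most $(1+\varepsilon)q/\ln q$,
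in every fixed arrival order.
\end{theorem}

Our construction has a version of small excess, so the two bounds meet.

\begin{corollary}\label{cor:tight}
Suppose that $\Lambda(q)\to\infty$ and $\ln\Lambda(q)=o(\sqrt q/\ln q)$. The
worst ratio among instances with constraints in $\partint$ and excess at most
$\Lambda(q)$ is $(1+o(1))\,q/\ln q$.
\end{corollary}

\subsection{Context and Technical Highlights}

Theorem~\ref{thm:lower} does not improve the order $q/\log q$ of the bound
of~\cite{FPT26} for general distributions, and we do not determine
$\alpha(\partint)$. Theorem~\ref{thm:upper} shows what a further improvement
would require. To gain any constant factor with partition matroids, one needs
instances in which the prophet collects only an $\exp(-\Omega(\sqrt q/\ln q))$
fraction of the value on offer. By comparison, the $\Omega(q/\log q)$ instance
of~\cite{FPT26} has excess at most $4$.

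The lower bound builds directly on~\cite{FPT26}. We use their layers, whose
values increase and whose sizes decrease geometrically, and their exponential
potential. Their factor $4$ is lost on the prophet's side, and it can be removed
by enlarging two parameters; we claim no new idea for that step. We add two
things. First, we use arbitrarily many layers, linked by geometrically
distributed lags. This puts the gambler in a steady state and brings the
denominator below $\ln q$. Second, we encode the layers in the multiplicities of
the elements, so that the values can be i.i.d.

Most of the work is in the upper bound. The algorithms
of~\cite{FSZ16,MNV26} compete with a fractional relaxation of the prophet. We
use instead that the prophet's set is feasible and is drawn from
\emph{independent} arrivals. A container argument then lets us replace the
prophet's marginals by a fractional solution in which elements of nearly equal
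value have few conflicts. After sampling, conflicts between very different
values essentially form a forest, and a forest can be rounded online with exact
marginals.

\subsection{Related Work}

Kleinberg and Weinberg~\cite{KW12} gave an $O(q)$ algorithm for $q$ matroids,
and an instance with ratio $\Omega(\sqrt q)$. The upper bound was improved to
$e(q+1)$~\cite{FSZ16}, and then to $q+1$, first for partition
matroids~\cite{CCFPW22} and later for all matroids~\cite{KP26,MNV26}.

The instance of~\cite{KW12} has i.i.d.\ Bernoulli values. Writing its constraint
with fewer matroids gives the bound of~\cite{SVW23}, and also a bound of
$qe^{-O(\sqrt{\ln q})}$~\cite{FPT26}. These bounds hold in every arrival order.
Our instance has many values and a particular order, so it does not improve on
them in those respects. The layered construction of~\cite{FPT26} follows the
``big-decisions-first'' principle of Rubinstein and Singla~\cite{RS26}. An
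exponential potential of the same kind appears in~\cite{MSV23}, where each agent
may value many bundles.

Our algorithm uses two known techniques. Lemma~\ref{lem:container} is a weighted
form of the container argument of Kleitman and Winston~\cite{KWi82}. The marking
rule of Section~\ref{sec:algorithm} divides a target probability by the
probability of being unblocked. This rule, and the idea of first subsampling to
a tree-like graph, are familiar from online edge coloring~\cite{KLSST22}.
Related processes give fractional colorings of $d$-degenerate graphs, of weight
$O(d/\ln d)$ for triangle-free graphs~\cite{Mar25} and of the optimal weight
$(1+o(1))d/\ln d$ for girth at least five~\cite{ADN26}. We make no assumption on
the girth, and we prove all the statements of this kind that we need.

\subsection{Summary and Roadmap}

Section~\ref{sec:prelim} contains the definitions. Section~\ref{sec:lower}
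proves Theorem~\ref{thm:lower} and the lower bound in Corollary~\ref{cor:tight}.
Section~\ref{sec:upper} proves Theorem~\ref{thm:upper} and can be read
independently. Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation.}
We write $[n]=\{1,\dots,n\}$. For a vector $p$ and a set $S$, we write
$p(S)=\sum_{e\in S}p_e$. The Lambert function $W$ is the inverse of
$x\mapsto xe^x$ on $[0,\infty)$. It satisfies $W(x)=\ln x-\ln\ln x+o(1)$ as
$x\to\infty$. We use one case of Maclaurin's inequality: for
$b_1,\dots,b_q\ge0$,
\begin{equation}\label{eq:maclaurin}
\frac1q\sum_{c=1}^q\prod_{c'\ne c}b_{c'}\le
\Bigl(\frac1q\sum_{c=1}^q b_c\Bigr)^{q-1}.
\end{equation}

\paragraph{Refresher on Partition Matroids.}
As in~\cite{SVW23}, a partition matroid divides the elements into blocks and
permits at most one element from each block. Given $q$ partition matroids, we
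call their blocks \emph{items}. Each element $e$ uses $q$ items, and we write
$v\in e$ if it uses item $v$. A set of elements is feasible exactly when no item
is used twice. Distinct elements that share an item are \emph{neighbors}, and
$\Gamma(e)$ is the set of neighbors of $e$.

Conversely, suppose that items have colors in $[q]$ and that each element uses
at most one item of each color. Then the sets that use no item twice form a
constraint in $\partint$. The matroid of color $c$ groups the elements by their
item of that color, and it has a singleton block for each element without one.

\subsection{Matroid Intersection Prophet Inequalities}

\begin{definition}
An instance consists of a constraint $\mathcal I$ on a finite ordered ground set
and independent values $X_e\ge0$. Let
$\OPT=\E[\max_{S\in\mathcal I}\sum_{e\in S}X_e]$, which we assume is positive
and finite. Let $\ALG$ be the expected reward of an optimal gambler. The
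\emph{ratio} of the instance is $\OPT/\ALG$. The supremum of the ratio over
constraints in $\mathcal C$ is $\alpha(\mathcal C)$. It is
$\alpha(\mathcal C,\mathcal P)$ if the distributions are restricted to
$\mathcal P$.
\end{definition}

The following local condition is enough for Theorem~\ref{thm:upper} to apply,
provided that $\ln\mu=o(\sqrt q/\ln q)$.

\begin{observation}
Consider an instance with constraints in $\partint$. If each item is used, in
expectation, by at most $\mu$ elements of nonzero value, then the excess is at
most $1+q\mu$.
\end{observation}

\begin{proof}
Rank the elements of nonzero value uniformly at random, and keep those that
outrank all their neighbors of nonzero value. The resulting set is feasible.
Given any nonzero value of $X_e$, Jensen's inequality shows that $e$ is kept
with probability at least $1/(1+q\mu)$.
\end{proof}

\section{Proof of the Lower Bound}\label{sec:lower}

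\subsection{Overview of the Proof}

Elements arrive in layers of equal total value. Later layers have far fewer
items and far larger values. Each element uses a \emph{home} item in its own
layer and up to $q-1$ random items in earlier layers. On average, $\lambda$
elements at each home are worth taking. Later layers touch very few of the items
of earlier ones, so the prophet fills about a $1-e^{-\lambda}$ fraction of all
homes.

The gambler does not know which items the later layers will need. If she fills a
fraction $z$ of the homes in every layer, a new element is unblocked with
probability about $e^{-(q-1)z}$. She can sustain this only if
$z\le\lambda e^{-(q-1)z}$, that is, if $z\le W(\lambda(q-1))/(q-1)$. We choose
the earlier layers with geometric lags. Her effect on the future is then bounded
in terms of a single moving average, and this lets us prove the same bound for
every strategy.

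\subsection{A Key Theorem}

\begin{theorem}\label{thm:key}
Let $q\ge2$ and $\lambda\ge1$ be integers, and let $\eta>0$. There are two
instances with constraints in $\partint$ and ratio at least
\[
\frac{(1-e^{-\lambda})(q-1)}{W(\lambda(q-1))}-\eta .
\]
The first has i.i.d.\ values. The second has excess at most $1+\lambda$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\lambda=\lceil\ln\ln q\rceil$ and let $\eta\to0$. Then
$(1-e^{-\lambda})(q-1)=q(1-O(1/\ln q))$, and
$W(\lambda(q-1))=\ln q-\ln\ln q+\ln\ln\ln q+o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, use the second
instance with $\lambda=\lfloor\min\{\Lambda(q)-1,\ln q\}\rfloor$. Then
$\lambda\to\infty$ and $W(\lambda(q-1))=(1+o(1))\ln q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

Fix $q$ and $\lambda$, and put $d=q-1$. Let $K\ge q$ be an integer, which will
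tend to infinity. Put $L=K^2$ and $\beta=1/K$.

\paragraph{Items.}
For each layer $\ell\in[L]$ and color $c\in[q]$, there is a pool $V_{\ell,c}$ of
$n_\ell=K^{L-\ell}$ items. The pools are disjoint. Let $w_\ell=1/(qn_\ell)$.

\paragraph{Elements.}
For $h\in V_{\ell,c}$, form a random set of items as follows. Start with
$\{h\}$. Independently for each color $c'\ne c$, draw a lag $j\ge1$ with
probability $\beta(1-\beta)^{j-1}$. If $j<\ell$, add a uniformly random item of
$V_{\ell-j,c'}$, and otherwise add nothing. Let $\pi_h(B)$ be the probability of
obtaining the set $B$.

These probabilities are rational. Fix an integer $N\ge K^2$ such that every
$N\pi_h(B)$ is an integer. For each item $h$ of layer $\ell$ and each $B$,
create $\lambda N^\ell\pi_h(B)$ elements that use exactly the items in $B$.
These elements have \emph{home} $h$ and belong to layer $\ell$. Each element
uses at most one item of each color, so the constraint lies in $\partint$. The
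layers arrive in the order $1,\dots,L$, with any fixed order inside each layer.

\paragraph{Values.}
In the first instance, every $X_e$ equals $w_j$ with probability $N^{-j}$ for
each $j\in[L]$, and is zero otherwise. An element of layer $\ell$ is
\emph{active} if its value is $w_\ell$. The second instance is obtained by
replacing the value of every inactive element with zero. In both instances, each
home has $\lambda$ active elements in expectation.

\begin{lemma}\label{lem:prophet}
In both instances, $\OPT\ge L\bigl(1-e^{-\lambda}-\lambda^2q^2/(K-1)\bigr)$.
\end{lemma}

\begin{proof}
Call an active element \emph{spoiled} if one of its items is a non-home item of
another active element. Two unspoiled active elements can share an item only if
it is the home of both. The prophet can therefore take one unspoiled active
element from every home that has one.

Fix an item of layer $m$. The expected number of active elements that use it as
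a non-home item is at most
$\sum_{\ell>m}\lambda qn_\ell/n_m\le\lambda q/(K-1)$. By independence, an active
element is spoiled with probability at most $\lambda q^2/(K-1)$. So each home
has at most $\lambda^2q^2/(K-1)$ spoiled elements in expectation, and it has an
active element with probability at least $1-e^{-\lambda}$. The lemma follows
because layer $\ell$ has $1/w_\ell$ homes.
\end{proof}

\begin{lemma}\label{lem:gambler}
In both instances,
\[
\ALG\le L\left(\frac{W(\lambda d+d^2e^d/K)}{d}+\frac{\lambda+2}{K-1}\right).
\]
\end{lemma}

\begin{proof}
We first bound the reward from inactive elements. The gambler accepts at most
$qn_\ell$ elements of layer $\ell$. Those of value below $w_\ell$ have value at
most $w_\ell/K$, so together they give at most $1/K$. The expected total value
of all elements of layer $\ell$ with value above $w_\ell$ is
\[
qn_\ell\cdot\lambda N^\ell\sum_{j>\ell}N^{-j}w_j
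\le\lambda\sum_{i\ge1}(K/N)^i\le\frac{\lambda}{K-1}.
\]

Now let $z_{\ell,c}$ be the fraction of the items of $V_{\ell,c}$ that are homes
of accepted active elements. The reward from active elements of layer $\ell$ is
$z_\ell=\frac1q\sum_cz_{\ell,c}\in[0,1]$. For $\ell\in[L+1]$, define
\[
u_{\ell,c}=\sum_{j=1}^{\ell-1}\beta(1-\beta)^{j-1}z_{\ell-j,c}\in[0,1],
\qquad
Q_\ell=\frac dq\sum_{c=1}^qu_{\ell,c}\in[0,d].
\]
Then $Q_1=0$ and
\begin{equation}\label{eq:recurrence}
Q_{\ell+1}=Q_\ell+\beta(dz_\ell-Q_\ell).
\end{equation}

Condition on the history $\mathcal H_\ell$ before layer $\ell$, which determines
every $u_{\ell,c}$. For $h\in V_{\ell,c}$, a set drawn from $\pi_h$ avoids the
homes of all previously accepted active elements with probability
$\prod_{c'\ne c}(1-u_{\ell,c'})$. Only elements that avoid these homes can be
accepted, and the values in layer $\ell$ are independent of $\mathcal H_\ell$.
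Using~\eqref{eq:maclaurin}, we get
\begin{equation}\label{eq:survival}
\E[z_\ell\mid\mathcal H_\ell]\le
\frac\lambda q\sum_c\prod_{c'\ne c}(1-u_{\ell,c'})
\le\lambda(1-Q_\ell/d)^d\le\lambda e^{-Q_\ell}.
\end{equation}

We have $|Q_{\ell+1}-Q_\ell|\le\beta d\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$.
So~\eqref{eq:recurrence} and~\eqref{eq:survival} give
\[
\E[e^{Q_{\ell+1}}]\le\E[e^{Q_\ell}]
+\beta\bigl(\lambda d-\E[Q_\ell e^{Q_\ell}]\bigr)+\beta^2d^2e^d .
\]
Sum this over $\ell\in[L]$ and use $e^{Q_{L+1}}\ge1=e^{Q_1}$. Let
$\bar Q=\frac1L\sum_{\ell\le L}\E[Q_\ell]$. Since $xe^x$ is convex on
$[0,\infty)$,
\[
\bar Qe^{\bar Q}\le\frac1L\sum_{\ell\le L}\E[Q_\ell e^{Q_\ell}]
\le\lambda d+\beta d^2e^d .
\]
Hence $\bar Q\le W(\lambda d+d^2e^d/K)$. Finally,
summing~\eqref{eq:recurrence} gives
$d\sum_{\ell\le L}z_\ell=\sum_{\ell\le L}Q_\ell+KQ_{L+1}$, and so
$\E[\sum_\ell z_\ell]\le L(\bar Q/d+1/K)$. Adding the inactive elements proves
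the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
The bound on the ratio follows from Lemmas~\ref{lem:prophet}
and~\ref{lem:gambler} when $K$ is large. In the second instance,
$\sum_e\E[X_e]=\lambda L$. Its excess is therefore at most
$\lambda/(1-e^{-\lambda})+o(1)$ as $K\to\infty$, and
$\lambda/(1-e^{-\lambda})<1+\lambda$.
\end{proof}

\section{Proof of the Upper Bound}\label{sec:upper}

The notation of this section is independent of that of Section~\ref{sec:lower}.

\subsection{Overview of the Proof}

Suppose that the conflicts formed a forest in which each element has at most
$\Delta$ children, all arriving before it. The gambler could then accept every
element with probability exactly $\theta$, provided that
$\theta\le(1-\theta)^\Delta$. This permits $\theta\approx\ln\Delta/\Delta$. So
we want to sample a forest that carries about a $\Delta/q$ fraction of the
prophet's value, with $\Delta=q^{1-o(1)}$.

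We group the values into classes. Conflicts inside a class are reduced in
Section~\ref{sec:plans}, using the bound on the excess. Conflicts between nearby
classes are removed in Section~\ref{sec:sampling}, by keeping only a sparse
random set of classes. The remaining conflicts join a cheap element to a much
more valuable one. A typical cheap element rarely has such a neighbor, and this
gives the forest in Section~\ref{sec:algorithm}.

\subsection{Value Classes}

Fix $\delta\in(0,1/20)$ and an instance of excess $\Lambda$. Constants in
asymptotic notation may depend on $\delta$, but not on the instance.

For $\ell\in\mathbb Z$, let $w_\ell=(1+\delta)^\ell$. An element $e$ has
\emph{class} $\ell$ if $w_\ell\le X_e<w_{\ell+1}$. Let $p_{e,\ell}$ be the
probability of this event. Let $\bar x_{e,\ell}$ be the probability that $e$ has
class $\ell$ and is taken by the prophet, and let
$r_\ell=\sum_e\bar x_{e,\ell}$. The prophet's set is feasible, so
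\begin{equation}\label{eq:load}
\sum_\ell\sum_{e\ni v}\bar x_{e,\ell}\le1\qquad\text{for every item }v.
\end{equation}

We have $\sum_\ell w_\ell r_\ell\ge\OPT/(1+\delta)$. The classes with
$\sum_ep_{e,\ell}>(\Lambda/\delta)r_\ell$ contribute at most
$(\delta/\Lambda)\sum_e\E[X_e]=\delta\,\OPT$ to this sum. We can therefore keep
a finite set of classes such that
\begin{equation}\label{eq:classes}
r_\ell>0\ \text{ and }\ \sum_ep_{e,\ell}\le\frac\Lambda\delta\,r_\ell
\ \text{ for each of them},
\qquad
U:=\sum_\ell w_\ell r_\ell\ge(1-3\delta)\OPT .
\end{equation}
From now on all classes belong to this set. The gambler rejects every element
whose value lies in none of them.

\subsection{Plans with Few Conflicts}\label{sec:plans}

\begin{lemma}\label{lem:container}
Let $F$ be a set of elements, in which each $e$ is present independently with
probability $p_e$. Suppose that the largest feasible set of present elements has
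expected size at least $s>0$, and that $p(F)\le Ms$. Put $H=\ln(100M)$. Then
there is a set $C\subseteq F$ with $p(C)\ge s/100$ such that
\[
p(\Gamma(e)\cap C)\le\frac{4H^2}{s}\,p(C)\qquad\text{for all }e\in C .
\]
\end{lemma}

\begin{proof}
We have $p(F)\ge s$, so $M\ge1$ and $H>4$. If $s\le4H^2$, take $C=F$. Otherwise
put $\rho=4H^2/s<1$, and suppose that the conclusion fails. For every $C$ with
$p(C)\ge s/100$, fix an element $e(C)\in C$ with
$p(\Gamma(e(C))\cap C)>\rho\,p(C)$.

Given a feasible set $I\subseteq F$, start with $C=F$ and $S=\emptyset$. While
$p(C)\ge s/100$, let $e=e(C)$ and delete $e$ from $C$. If $e\in I$, also add $e$
to $S$ and delete $\Gamma(e)$ from $C$. At the end, $I\setminus S\subseteq C$
and $p(C)<s/100$. The final set $C$ depends only on $S$, because running the
procedure on $S$ in place of $I$ gives the same steps.

Each addition to $S$ multiplies $p(C)$ by at most $e^{-\rho}$, and
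$p(C)\ge s/100$ before the last addition. Hence
$|S|\le1+H/\rho=1+s/(4H)\le s/(2H)$.

Let $k\ge s/2$ be an integer. We count feasible sets by first choosing $S$ and
then choosing $I\setminus S$. The expected number of feasible sets of $k$
present elements is at most
\[
\sum_{j\le s/(2H)}\frac{(Ms)^j}{j!}\cdot\frac{(s/100)^{k-j}}{(k-j)!}
\le e^{s/2}\,\frac{(s/50)^k}{k!}
\le\Bigl(\frac{e^2}{25}\Bigr)^k\le2^{-k}.
\]
The first inequality uses $Ms=e^Hs/100$ and the binomial theorem. The second
uses $k!\ge(k/e)^k$ and $s\le2k$. So the largest feasible set of present
elements has expected size at most $s/2+1<s$, a contradiction.
\end{proof}

The set $C$ may concentrate on items that other classes need. We correct this by
choosing $C$ at random. Put
\[
\kappa=\frac\delta{100},\qquad
D=\frac4\delta\ln^2\Bigl(\frac{100\Lambda}{\delta^2}\Bigr).
\]

\begin{lemma}\label{lem:plans}
For each class $\ell$ there is a random nonnegative vector
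$x_\ell=(x_{e,\ell})_e$, called a \emph{plan}, that takes finitely many values
and has the following properties. The first three hold for every outcome.
\begin{enumerate}
\item[(a)] $\sum_ex_{e,\ell}=r_\ell$.
\item[(b)] $\kappa x_{e,\ell}\le p_{e,\ell}$ for every $e$.
\item[(c)] $\sum_{f\in\Gamma(e)}x_{f,\ell}\le D$ whenever $x_{e,\ell}>0$.
\item[(d)] $\E[\sum_{e\ni v}x_{e,\ell}]\le
\frac1{1-\delta}\sum_{e\ni v}\bar x_{e,\ell}$ for every item $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $\ell$. For a set $C$ with $p(C)>0$, let $x^C_e=rp_e/p(C)$ for
$e\in C$, and let $x^C_e=0$ otherwise. Let $\mathcal X$ be the finite set of
those vectors $x^C$ that satisfy (b) and (c). All of them satisfy (a).

Suppose that no distribution on $\mathcal X$ satisfies (d). By the separating
hyperplane theorem there are item prices $t_v\ge0$ such that, with
$t(e)=\sum_{v\in e}t_v$,
\begin{equation}\label{eq:separation}
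\sum_ex_et(e)>\frac1{1-\delta}\sum_e\bar x_et(e)=:\tau r
\qquad\text{for all }x\in\mathcal X .
\end{equation}
(If $\mathcal X$ is empty, take $t=0$.) Let $F=\{e:t(e)\le\tau\}$. Markov's
inequality gives $\bar x(F)\ge\delta r$.

Call an element present if it has class $\ell$. The present elements of $F$ that
the prophet takes form a feasible set of expected size $\bar x(F)$.
By~\eqref{eq:classes}, Lemma~\ref{lem:container} applies with $s=\delta r$ and
$M=\Lambda/\delta^2$. For the resulting $C\subseteq F$, the vector $x^C$
satisfies (b) and (c). But $\sum_ex^C_et(e)\le\tau r$, which
contradicts~\eqref{eq:separation}.
\end{proof}

\subsection{Sampling the Classes}\label{sec:sampling}

The gambler will select each class with probability $\gamma$. We need the
selected classes to block an element little more than they do on average. This
can fail for a particular $\gamma$, but it holds for most $\gamma$ in a short
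list.

\begin{lemma}\label{lem:scales}
Let $a_1,a_2,\dots$ be finitely many independent nonnegative random variables
with $\sum_m\E[a_m]\le1$. For $\gamma\in(0,1)$, let
\[
\varphi(\gamma)=\Pr\Bigl[\sum_m\xi_ma_m>(1+2\delta)\gamma\Bigr],
\]
where the $\xi_m$ are Bernoulli variables of mean $\gamma$, independent of each
other and of the $a_m$. Let $\gamma_0\in(0,1)$, $\gamma_j=\gamma_0\delta^{4j}$
and $J=\lceil\delta^{-2}\rceil$. Then
$\frac1J\sum_{j=1}^J\varphi(\gamma_j)\le3\delta$.
\end{lemma}

\begin{proof}
Fix $\gamma=\gamma_j$, and split the sum into three parts according to the value
of $a_m$.

The expected number of $m$ with $\xi_m=1$ and $a_m>\gamma/\delta$ is at most
$\gamma\cdot\delta/\gamma=\delta$. So this part is nonzero with probability at
most $\delta$.

The part with $a_m\le\delta^3\gamma$ has mean at most $\gamma$ and variance at
most $\delta^3\gamma^2$. By Chebyshev's inequality, it exceeds
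$(1+\delta)\gamma$ with probability at most $\delta$.

Write $\gamma\mu_j$ for the mean of the remaining part. This part exceeds
$\delta\gamma$ with probability at most $\mu_j/\delta$. The intervals
$(\delta^3\gamma_j,\gamma_j/\delta]$ are disjoint, so $\sum_j\mu_j\le1$. The
average of $\varphi(\gamma_j)$ is thus at most
$2\delta+1/(J\delta)\le3\delta$.
\end{proof}

Put $G=\lceil4\ln q/\ln(1+\delta)\rceil$ and $\gamma_0=\delta/(2G)$. Let
$\gamma$ be one of $\gamma_1,\dots,\gamma_J$, to be fixed in
Lemma~\ref{lem:good}. Define
\[
\Delta=\frac{1+2\delta}{(1-\delta)^2}\,\kappa\gamma q,
\qquad
\theta=\frac{(1-\delta)\ln q}{\Delta}.
\]
For every choice of $\gamma$, we have $\Delta=\Theta(q/\ln q)$ and
$\theta=\Theta(\ln^2q/q)$. If $c_0=c_0(\delta)$ is small enough, $q$ is large
enough and $\ln\Lambda\le c_0\sqrt q/\ln q$, then
\begin{equation}\label{eq:parameters}
\theta D\le\delta
\qquad\text{and}\qquad
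(1-\theta)^\Delta\ge q^{-(1-\delta)/(1-\theta)}\ge\theta .
\end{equation}
We assume this from now on.

\paragraph{The setup.}
Before any element arrives, the gambler draws a plan $x_\ell$ and a Bernoulli
variable $\xi_\ell$ of mean $\gamma$ for each class, all independently. Class
$\ell$ is \emph{live} if $\xi_\ell=1$ and $\xi_m=0$ for all $m$ with
$0<|m-\ell|\le G$. If $\ell<m$ are both live, then $w_\ell\le q^{-4}w_m$.

Let $\sigma_{e,\ell}=\kappa x_{e,\ell}$ if $\ell$ is live, and let
$\sigma_{e,\ell}=0$ otherwise. Define
\[
\lo(e,\ell)=\sum_{f\in\Gamma(e)}\sum_{m<\ell}\sigma_{f,m},
\qquad
\hi(e,\ell)=\sum_{f\in\Gamma(e)}\sum_{m>\ell}\sigma_{f,m}.
\]
The pair $(e,\ell)$ is \emph{good} if $\lo(e,\ell)\le(1-\delta)\Delta$ and
$\hi(e,\ell)\le q^{-2}$.

\begin{lemma}\label{lem:good}
For large $q$, there is a choice of $\gamma$ such that
\[
\E\Bigl[\sum_{(e,\ell)\text{ good}}w_\ell\sigma_{e,\ell}\Bigr]
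\ge(1-5\delta)\kappa\gamma U .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:plans}(a),
$\E[\sum_{e,\ell}w_\ell\kappa\xi_\ell x_{e,\ell}]=\kappa\gamma U$. We bound
three losses from this total.

First, given the plans and given $\xi_\ell=1$, class $\ell$ fails to be live
with probability at most $2G\gamma\le\delta$. This loses at most
$\delta\kappa\gamma U$.

Second, consider the pairs with large $\lo$. Put
\[
a_m(e)=\frac{1-\delta}{q}\sum_{v\in e}\sum_{f\ni v}x_{f,m},
\qquad
A(e,\ell)=\sum_{m<\ell}\xi_ma_m(e).
\]
For fixed $e$, the variables $a_m(e)$ are independent. By
Lemma~\ref{lem:plans}(d) and~\eqref{eq:load}, their means sum to at most $1$.
The variable $A(e,\ell)$ is independent of $(\xi_\ell,x_\ell)$, and
\begin{equation}\label{eq:lo}
\lo(e,\ell)\le\frac{\kappa q}{1-\delta}\,A(e,\ell).
\end{equation}
So $\lo(e,\ell)>(1-\delta)\Delta$ implies $A(e,\ell)>(1+2\delta)\gamma$. The
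loss from these pairs is at most
\[
\kappa\gamma\sum_{e,\ell}w_\ell\,\E[x_{e,\ell}]\,
\Pr[A(e,\ell)>(1+2\delta)\gamma].
\]
The weights $w_\ell\E[x_{e,\ell}]$ sum to $U$ and do not depend on $\gamma$.
Apply Lemma~\ref{lem:scales} to every pair and average with these weights. This
gives a choice of $\gamma$ for which the loss is at most
$3\delta\kappa\gamma U$. Fix this $\gamma$.

Third, consider the pairs with large $\hi$. Exchanging the order of summation
and using the gap between live classes, we get
\[
\sum_{e,\ell}w_\ell\sigma_{e,\ell}\,\hi(e,\ell)
\le q^{-4}\sum_{f,m}w_m\sigma_{f,m}\,\lo(f,m).
\]
On the right, use $\sigma_{f,m}\le\kappa\xi_mx_{f,m}$ and~\eqref{eq:lo}. By
independence and $\E[A(f,m)]\le\gamma$, the right side has mean at most
\[
q^{-4}\cdot\kappa\gamma U\cdot\frac{\kappa\gamma q}{1-\delta}
\le q^{-3}\kappa\gamma U .
\]
So the pairs with $\hi>q^{-2}$ lose at most
$\kappa\gamma U/q\le\delta\kappa\gamma U$.
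\end{proof}

\subsection{The Algorithm and the Proof of Theorem~\ref{thm:upper}}
\label{sec:algorithm}

After the setup, suppose that $e$ arrives and has class $\ell$. The gambler
performs the following steps with fresh randomness. She rejects $e$ as soon as
it fails one of them.

\begin{enumerate}
\item \emph{Sample} $e$ with probability $\sigma_{e,\ell}/p_{e,\ell}$.
\item Let $S$ be the set of previously admitted neighbors of $e$ whose class is
below $\ell$. \emph{Admit} $e$ if $\hi(e,\ell)\le q^{-2}$, $|S|\le\Delta$, and
no member of $S$ has a parent yet. In that case $e$ becomes the parent of every
member of $S$.
\item If no member of $S$ is marked, \emph{mark} $e$ with probability
$\theta/(1-\theta)^{|S|}$. Otherwise leave $e$ unmarked.
\item \emph{Accept} $e$ if none of its neighbors has been accepted.
\end{enumerate}

An element that fails a step keeps the status it gained in earlier steps. The
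probabilities in steps 1 and 3 are at most $1$, by Lemma~\ref{lem:plans}(b)
and~\eqref{eq:parameters}. Step 4 keeps the accepted set feasible. Given the
setup, $e$ is sampled with class $\ell$ with probability $\sigma_{e,\ell}$, and
the outcomes for different elements are independent.

\begin{lemma}\label{lem:forest}
Condition on the setup, and on which elements are sampled and with which
classes. Each admitted element is marked with probability exactly $\theta$. Two
distinct admitted elements of the same class are both marked with probability
$\theta^2$.
\end{lemma}

\begin{proof}
Step 2 does not look at marks, so the conditioning determines the admitted
elements and their parents. Each admitted element has at most one parent, whose
class is strictly higher. The admitted elements therefore form a rooted forest.
The mark of an element depends only on the randomness used in step 3 within its
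subtree.

The children of an element have disjoint subtrees. By induction, if it has $j$
children, then none of them is marked with probability $(1-\theta)^j$. So the
element is marked with probability $\theta$. Two elements of the same class also
have disjoint subtrees, so their marks are independent.
\end{proof}

\begin{lemma}\label{lem:accept}
Let $q$ be large. Fix the setup and a good pair $(e,\ell)$ with
$\sigma_{e,\ell}>0$. Given that $e$ is sampled with class $\ell$, it is accepted
with probability at least $(1-2\delta)\theta$.
\end{lemma}

\begin{proof}
The conditioning does not affect the sampling of other elements. Consider three
bad events.
\begin{itemize}
\item More than $\Delta$ neighbors of $e$ are sampled with class below $\ell$.
Their number is a sum of independent indicators with mean at most
$(1-\delta)\Delta$. By Chebyshev's inequality, this event has probability at
most $1/(\delta^2\Delta)$.
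\item Some neighbor of $e$ is sampled with class above $\ell$. This has
probability at most $q^{-2}$.
\item Some $f\in\Gamma(e)$ is sampled with a class $m<\ell$ for which
$\hi(f,m)\le q^{-2}$, and some $g\in\Gamma(f)\setminus\{e\}$ is sampled with
class above $m$. By a union bound, this has probability at most
$\lo(e,\ell)\,q^{-2}\le\Delta q^{-2}$.
\end{itemize}
For large $q$, the event $\mathcal E$ that none of these occurs has probability
at least $1-\delta$. It is determined by the sampling, and it implies that $e$
is admitted. By Lemma~\ref{lem:forest}, the probability that $\mathcal E$ holds
and $e$ is marked is at least $(1-\delta)\theta$.

Suppose that this happens and $e$ is not accepted. Then $e$ has an earlier
neighbor $f$ that was accepted, and hence marked. The class of $f$ is not above
$\ell$, by $\mathcal E$. It is not below $\ell$ either, since $f$ would then be
a marked child of $e$. So $f$ has class $\ell$. By Lemmas~\ref{lem:forest}
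and~\ref{lem:plans}(c), the probability that $e$ and some neighbor of class
$\ell$ are both marked is at most
\[
\theta^2\sum_{f\in\Gamma(e)}\sigma_{f,\ell}\le\theta^2D\le\delta\theta .
\]
The last inequality is~\eqref{eq:parameters}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
An accepted element of class $\ell$ has value at least $w_\ell$. By
Lemmas~\ref{lem:good} and~\ref{lem:accept} and by~\eqref{eq:classes},
\begin{align*}
\ALG&\ge(1-2\delta)\theta\cdot(1-5\delta)\kappa\gamma U\\
&\ge\frac{(1-2\delta)(1-5\delta)(1-\delta)^3(1-3\delta)}{1+2\delta}
\cdot\frac{\ln q}{q}\,\OPT
\;\ge\;(1-15\delta)\frac{\ln q}{q}\,\OPT .
\end{align*}
Choose $\delta$ so that $1/(1-15\delta)\le1+\varepsilon$.
\end{proof}

\subsection{Limitations of Our Approach}

The hypothesis on the excess is used only to obtain $\theta D\le\delta$
in~\eqref{eq:parameters}. Its range comes from the term $H^2$ in
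Lemma~\ref{lem:container}. The hypothesis is a real restriction. The Bernoulli
instances of~\cite{KW12,SVW23,FPT26} consist of $p^p$ groups of $p$ elements,
each of mean $1/p$, with $p=\Omega(\sqrt q)$. Their excess is at least
$p^{p-1}$, so Theorem~\ref{thm:upper} does not cover them. The proof also uses
that every infeasible set contains an infeasible pair, which fails for general
matroids.

\section{Conclusion}\label{sec:conclusion}

For large $q$, the ratio for $q$ partition matroids in adversarial order exceeds
$q/\ln q$, even with i.i.d.\ values. The leading constant is optimal among
instances of excess $\exp(o(\sqrt q/\ln q))$. Several questions remain.
\begin{itemize}
\item Is $\alpha(\partint)=(1+o(1))q/\ln q$ with no restriction on the excess?
\item Does Theorem~\ref{thm:upper} hold, with the same constant, for arbitrary
matroids?
\item Can i.i.d.\ Bernoulli values give a ratio of $\Omega(q/\log q)$? This
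question is from~\cite{FPT26}.
\end{itemize}

\end{document}
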